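# Robust High Dimensional Sparse Regression and the Size of Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many outliers convex loss minimization can tolerate in sparse regression when both covariates and responses are corrupted. The regressor is $k$-sparse in $\mathbb R^p$, the authentic design is Gaussian, and samples are unlimited. The program minimizes the average of an arbitrary convex loss, plus an arbitrary convex regularizer, over $N$ variables. For $p\le N\le p^2$, the largest tolerable fraction of outliers is
$$\tilde\Theta\left(\frac1{\sqrt k}+\min\left\{\sqrt{\frac{N}{kp}},\ \frac{N^{1/4}}{\sqrt p}\right\}\right).$$
Hence no convex loss in the regression vector improves, beyond logarithms, on the $1/\sqrt k$ fraction tolerated by Robust Matching Pursuit. A constant fraction requires nearly $p^2$ variables as soon as $k$ exceeds a power of $\log p$. The same converse applies to estimating equations, to stationary points of nonconvex losses, and to deterministic algorithms that read $N$ averages of the data. Its proof studies the convex body of nonnegative functions in an $N$-dimensional function space. The bound is attained by explicit hinge-loss programs.

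## I. Introduction

The usual way to make a regression procedure robust is to change its loss function. When only responses are corrupted this works well: convex losses such as Huber's tolerate a constant fraction of outliers. When covariates are also corrupted, it works poorly. Chen, Caramanis and Mannor [5] showed that a single corrupted row defeats a broad class of convex functions of the residual. They proposed Robust Matching Pursuit (RoMP), which tolerates a fraction of about $1/\sqrt k$, and they concluded that convex optimization cannot do better. They left converse results open.

Their example only defeats losses that see the data through the residual. A convex loss may also clip the covariates, downweight unusual rows, or depend on $(x,y)$ in any other way. The program may contain auxiliary variables, as most convex relaxations do. The efficient algorithms later found to tolerate a constant fraction of outliers use spectral information about a $p\times p$ matrix. This leaves two questions. Could a sufficiently clever loss in $\beta$ alone do as well? If not, how large must the program be?

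We answer both. The number of variables determines the robustness of the best convex program, and RoMP and the spectral methods lie at the two ends of one curve.

**Paper Contributions:**

1. We show that every convex loss in $p$ variables, with every convex regularizer, fails at an outlier fraction $O(\log^5p/\sqrt k)$. The adversary can produce the same minimizer from two regressors with disjoint supports. We assume no equivariance, smoothness or boundedness of the loss.
2. We find the optimal outlier fraction for every number of variables between $p$ and $p^2$, up to logarithmic factors, and give programs that attain it.
3. We show that adding one matrix variable to least absolute deviations gives a convex program that recovers the support under a constant fraction of corrupted rows, from $O(k^2\log p)$ samples.

## II. Problem Setup

An authentic row $z=(x,y)$ has the law $P_{\beta^*}$ given by
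$$y=\langle x,\beta^*\rangle+\sigma e,\qquad x\sim\mathcal N(0,I_p),\quad e\sim\mathcal N(0,1),$$
with $x$ and $e$ independent and $p\ge2$. Unless stated otherwise, $\beta^*$ is a unit vector with at most $k\le p$ nonzero entries, and $\sigma\in(0,1]$ is known and may be arbitrarily small. We write $P_\circ$ for the pure-noise law, under which $x\sim\mathcal N(0,I_p)$ and $y\sim\mathcal N(0,1+\sigma^2)$ are independent. Expectations under these laws are $\mathbb E_\beta$ and $\mathbb E_\circ$. The letters $c,C$ denote positive universal constants.

**Definition 1 (Row Corruption).** A law $Q$ is an *$\varepsilon$-corruption* of $P_{\beta^*}$ if their total variation distance is at most $\varepsilon$.

This is the large-sample form of an adversary who chooses an $\varepsilon$ fraction of the rows and overwrites them. As in [5], the adversary knows the algorithm. Unlike in [5], it also chooses which rows are lost.

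**Definition 2 (Convex Program).** A *convex program with $N$ variables* computes
$$\hat\theta\in\arg\min_{\theta\in\mathbb R^N}\ \mathbb E_Q\,\ell(\theta;z)+R(\theta)\tag{1}$$
and outputs $\hat\beta=g(\hat\theta)$. The loss $\ell$ is real valued, convex in $\theta$, and integrable in $z$ under $P_\circ$ and each $P_\beta$. The regularizer $R$ is proper and convex, and may take the value $+\infty$. The map $g$ is arbitrary. We require that (1) has a minimizer when $Q=P_\circ$. All three functions may depend on $p,k,\sigma,\varepsilon$.

**Goal:** A program *tolerates* $\varepsilon$ if, for every $\beta^*$ and every $\varepsilon$-corruption of $P_{\beta^*}$, minimizers exist and all satisfy $\|\hat\beta-\beta^*\|_2\le1/2$. We want to find $\varepsilon_{\rm cvx}(N)$, the supremum of the fractions tolerated by convex programs with $N$ variables.

**Remark 3.** Per-row slack variables with separable penalties can be minimized out, so they do not count toward $N$. We state the converse for unlimited samples because, at a fixed sample size, one average computed to unlimited precision can encode an entire discretized data set in its digits. Section IV gives a finite-sample consequence.

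## III. Related Work

For corruption of the response alone, the $\ell_1$-penalized Huber estimator is nearly minimax optimal [8]. For corrupted rows, the fraction $1/\sqrt k$ of [5] is also attained by trimmed gradient methods [19]. A constant fraction can be tolerated by regression depth [12], and efficiently by filtering and semidefinite methods [1], [18], [20] that build on [9], [16].

The closest negative results are classical. Maronna, Bustos and Yohai [21] and Martin, Yohai and Zamar [22] showed that the robustness of generalized M-estimators deteriorates with the dimension. He and Simpson [13] proved dimension-dependent bias bounds for locally linear estimators. More recently, Chen, Koehler, Moitra and Yau [4] ruled out convex residual losses on a worst-case design. These results restrict the form or the local behavior of the estimator. We know of no earlier bound for all convex losses, or of one that accounts for auxiliary variables. Positive results on stationary points of nonconvex robust losses appear in [30].

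Statistical query and reduction-based lower bounds [3], [7], [10] rely on limited samples or limited precision. Ours holds with exact expectations. Our Hermite estimates are in the style of [10]. The observation that a convex minimizer is unchanged by perturbations that preserve an expected subgradient underlies the lower bounds on convex calibration dimension in [27].

The geometric part of our proof uses the $M$-estimate of Bizeul and Klartag [2], Klartag's change of variables through the log-Laplace transform [14], and a decomposition due to Milman and Pisier [23]. Our programs are Lagrangian forms of the familiar idea of reweighting rows under a second-moment constraint [6], [9]. Filtering the covariates and then minimizing a convex loss, as two separate steps, is studied in [24].

## IV. Limits of the Convex Optimization Approach

Define
$$\varepsilon_\star(N)=\frac1{\sqrt k}+\min\left\{\sqrt{\frac N{kp}},\ \frac{N^{1/4}}{\sqrt p}\right\}.$$

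**Theorem 4.** *For $p\le N\le p^2$,*
$$\frac{c}{\log p}\,\varepsilon_\star(N)\ \le\ \varepsilon_{\rm cvx}(N)\ \le\ C\log^5p\cdot\varepsilon_\star(N).$$

The left inequality is proved through the programs of Section V. The right inequality comes from a statement that does not mention optimization: the adversary can make any $N$ averages equal their values under pure noise.

**Theorem 5.** *Let $p\le N\le p^2$, and let $\psi:\mathbb R^{p+1}\to\mathbb R^N$ be $P_\circ$-integrable. Suppose $C\log^5p\cdot\varepsilon_\star(N)\le\varepsilon\le1$. Then there are $k$-sparse unit vectors $\beta,\beta'$ with disjoint supports, and $\varepsilon$-corruptions $Q$ of $P_\beta$ and $Q'$ of $P_{\beta'}$, such that*
$$\mathbb E_Q\,\psi=\mathbb E_{Q'}\,\psi=\mathbb E_\circ\,\psi .$$
*Each corruption is the sum of a measure bounded by the authentic law and finitely many point masses.*

**Corollary 6.** *For $N$ and $\varepsilon$ as in Theorem 5, and for each procedure below, there are such $\beta,\beta',Q,Q'$ with the stated property.*

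1. *A convex program with $N$ variables has a common minimizer under $Q$ and $Q'$.*
2. *A system of $N$ estimating equations $\mathbb E\,\Psi(\theta;z)=0$ that has a root under $P_\circ$ has a common root under $Q$ and $Q'$. This includes the stationarity equations of a smooth nonconvex loss.*
3. *A deterministic algorithm that reads $N$ exact expectations of bounded functions, chosen adaptively, gives the same output under $Q$ and $Q'$.*

The supports are disjoint, so the common solution cannot reliably identify even one coordinate of the support. Three cases of Theorem 4 are worth noting. We ignore logarithms in describing them.

1. With $N=O(p)$ variables the limit is $1/\sqrt k$. In this sense the conclusion of [5] holds for all convex losses.
2. If $p\ge k^2$, auxiliary variables give no benefit until there are $p^2/k^2$ of them.
3. If $p=k$, which is ordinary dense regression, the limit is $\sqrt N/p$.

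For finite samples, the adversary can turn $n$ authentic rows into $n$ independent draws from $Q$ by overwriting each with probability at most $\varepsilon$. Suppose the loss is $G$-Lipschitz and the domain of $R$ has diameter $D$. By inequality (7) below, the common minimizer is then within $GD/\sqrt n$, in expectation, of the optimal empirical objective.

## V. Proposed Approach: Lifted Hinge Programs

Let $s(y)=\sqrt{\pi(1+\sigma^2)/2}\ \mathrm{sign}(y)$. Then $|s|\le2$ and $\mathbb E_{\beta^*}[s(y)x]=\beta^*$. Let $\mathcal C=\{\beta:\|\beta\|_1\le\sqrt k,\ \|\beta\|_2\le1\}$.

With $p$ variables we use a convex analogue of RoMP. Let $\bar x$ be $x$ with its entries clipped at $\pm C\sqrt{\log p}$, and solve
$$\min_{\beta\in\mathcal C}\ \mathbb E_Q\|\beta-s(y)\bar x\|_2^2.\tag{2}$$

With more variables we attach a matrix $M_j$ to each of several $m$-dimensional projections of the covariates. The matrix can push suspicious rows into the flat part of a hinge loss, at a price equal to its trace.

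> **Algorithm 1: Block Hinge Program**
>
> Input: $\varepsilon$, and matrices $\Phi_1,\dots,\Phi_J\in\mathbb R^{m\times p}$, each with orthonormal rows.
>
> Assign zero loss to rows with $\|x\|_2^2>p/\varepsilon$. Write $x^{(j)}=\Phi_jx$.
>
> Minimize, over $\beta\in\mathcal C$ and $m\times m$ matrices $M_j\succeq0$,
> $$\sum_{j=1}^J\Big\{\mathbb E_Q\big(1-\langle x^{(j)},M_jx^{(j)}\rangle-\varepsilon s(y)\langle x^{(j)},\Phi_j\beta\rangle\big)_++\operatorname{tr}M_j+\frac\varepsilon2\|\Phi_j\beta\|_2^2\Big\}.$$
>
> Output: $\hat\beta$.

With a full matrix variable, the same device repairs least absolute deviations. We state this version for $n$ authentic rows and $n_1$ outliers. Here $\|M\|_1$ is the entrywise norm and $\varepsilon_0=1/3600$.

> **Algorithm 2: Lifted Least Absolute Deviations**
>
> Input: the $n+n_1$ rows, $k$, and any upper bound $Y>0$ on the authentic $|y_i|$.
>
> Clip all responses at $\pm Y$, and set $\lambda=\varepsilon_0/Y$.
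>
> Minimize, over $\beta\in\mathbb R^p$ and $p\times p$ matrices $M\succeq0$,
> $$\frac1n\sum_i\big(1-\langle x_i,Mx_i\rangle+\lambda|y_i-\langle x_i,\beta\rangle|\big)_++\operatorname{tr}M+\frac{\|M\|_1}k+\frac{\lambda\|\beta\|_1}{10\sqrt k}.$$
>
> Output: $\hat\beta$.

Both objectives are jointly convex.

## VI. Performance Guarantees

### A. Guarantees for a Given Number of Variables

**Theorem 7.** *(1) Program (2) tolerates $\varepsilon=c/\sqrt{k\log p}$.*

*(2) Let $1\le m\le p$ and $J=\lceil Ck\log p/m\rceil$. There are $\Phi_1,\dots,\Phi_J$ for which Algorithm 1 tolerates $\varepsilon=c\sqrt{m/(p\log p)}$. The program has at most $p+m^2+Cmk\log p$ variables.*

The terms $mk\log p$ and $m^2$ in this count correspond to the two terms of the minimum in $\varepsilon_\star$.

### B. Guarantee for Support Recovery

**Theorem 8.** *Let $\beta^*$ be any $k$-sparse vector and let $\sigma\ge0$. Suppose $n\ge Ck^2\log p$ and $n_1\le\varepsilon_0n$. With probability at least $1-p^{-2}$, for every choice of the outliers, every output of Algorithm 2 satisfies $\|\hat\beta-\beta^*\|_2\le5\sigma$.*

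In particular, recovery is exact when $\sigma=0$. If the nonzero entries of $\beta^*$ exceed $10\sigma$ in magnitude, thresholding at $5\sigma$ recovers the support.

## VII. Proofs

We prove Theorem 5 first, with two lemmas deferred to the appendix. The remaining proofs are short.

### A. Proof of Theorem 5

Write $L=\log p$ and $r=5L$. The hypothesis forces $k\ge CL^{10}$, so $k$ and $p$ are large. Replacing $k$ by $\lfloor k/8\rfloor$ changes $\varepsilon_\star$ by a constant factor, so we assume $k\le p/8$.

Rescale $y$ to have unit variance. Then $P_\circ$ is the standard Gaussian law on $\mathbb R^{p+1}$. Under $P_\beta$, the correlation between $y$ and $\langle x,\beta\rangle$ is $\rho=(1+\sigma^2)^{-1/2}<1$.

We write $\Pi_E$ for the orthogonal projection onto $E$, $h_K$ for the support function of $K$, and $w(K)=\mathbb E\,h_K(g)$ for the Gaussian width, where $g$ is standard Gaussian. The volume radius $\operatorname{vrad}(K)$ of a set in a Euclidean space is the radius of the ball with the same volume. Norms $\|\cdot\|_{L_q}$ are taken under $P_\circ$.

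**Step 1: Nonnegative functions.** Let $V$ be the span of $1,\psi_1,\dots,\psi_N$. After deleting a null set from the sample space, we may assume that every $f\in V$ that vanishes almost everywhere vanishes identically. Then $\|\cdot\|_{L_1}$ is a norm on $V$, and
$$\mathcal K=\{f\in V:\ f\ge0\text{ everywhere},\ \mathbb E_\circ f=1\}$$
is a compact convex set of dimension at most $N$. It contains the constant function $1$.

Let $(f_i)$ be an Auerbach basis of $V$. Thus $\|f_i\|_{L_1}=1$, and $|f|\le\sum_i|f_i|$ for every $f\in\mathcal K$. Put
$$\Omega=\Big\{z:\ \sum_i|f_i(z)|\le p^5,\ \ \|z\|_\infty\le4\sqrt L\Big\},\qquad\tilde f=f1_\Omega .$$
Markov's inequality and the Gaussian tail bound give $P_\circ(\Omega^c)\le p^{-2}$. For $f\in\mathcal K$ we have $0\le\tilde f\le e^r$ and $\mathbb E_\circ\tilde f\le1$. Hölder's inequality therefore gives, for every function $q$,
$$\mathbb E_\circ|\tilde fq|\le e\,\|q\|_{L_r}.\tag{3}$$

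**Lemma 9.** *Suppose $|\mathbb E_\beta\tilde f-\mathbb E_\circ\tilde f|\le\varepsilon/4$ for all $f\in\mathcal K$. Then $P_\beta$ has an $\varepsilon$-corruption $Q$, of the form stated in Theorem 5, with $\mathbb E_Q\psi=\mathbb E_\circ\psi$.*

*Proof.* On $\mathcal K$, the linear functional $f\mapsto\mathbb E_\circ f-(1-\varepsilon/2)\mathbb E_\beta\tilde f$ is at least $1-(1-\varepsilon/2)(1+\varepsilon/4)>0$. It therefore lies in the interior of the dual of the cone $\{f\in V:f\ge0\}$. That dual is the closure of the convex cone generated by point evaluations. A convex set in finite dimensions contains the interior of its closure, so the functional is integration against a finitely supported measure $\nu\ge0$.

Let $Q=(1-\varepsilon/2)P_\beta|_\Omega+\nu$. It agrees with $P_\circ$ on $V$, and in particular has mass one. Taking $f=1$ in the hypothesis gives $P_\beta(\Omega^c)\le\varepsilon/4+p^{-2}\le\varepsilon/2$. So $Q$ is within distance $\varepsilon$ of $P_\beta$. ∎

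**Step 2: Reduction to a linear term.** Let $b=\lfloor p/(8k)\rfloor$, so that $kb\ge p/16$. A *frame* is a collection of $k$ disjoint groups of $b$ coordinates. Given a frame, we draw $\beta$ as follows.

- Form $S$ by choosing one coordinate from each group, independently and uniformly.
- Take a subspace $W=W(S)\subseteq\mathbb R^S$ of dimension at least $k/2$.
- Draw $\beta$ uniformly from the unit sphere of $W$.

Define the linear map $A:V\to\mathbb R^p$ by $Af=\mathbb E_\circ[\tilde f\,y\,x]$.

**Lemma 10.** *For every frame and every rule $S\mapsto W(S)$,*
$$\mathbb E\sup_{f\in\mathcal K}\big|\mathbb E_\beta\tilde f-\mathbb E_\circ\tilde f-\rho\langle Af,\beta\rangle\big|\le CL^4\Big(\frac1{\sqrt k}+\frac{\sqrt N}p\Big).$$

The proof is in the appendix. Since $k\le p$ and $N\le p^2$, the right side is at most $CL^4\varepsilon_\star$. It remains to find sparse directions in which $A\mathcal K$ is thin.

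**Step 3: The shape of $A\mathcal K$.** We use the following theorem of Bizeul and Klartag [2]. The appendix recalls a proof of the form we need.

**Lemma 11.** *Let $X$ be a centered, compactly supported, log-concave random vector in $\mathbb R^d$, and let $G$ be a centered Gaussian vector with the same covariance. Every convex, positively homogeneous $\varphi:\mathbb R^d\to[0,\infty)$ satisfies $\mathbb E\varphi(G)\le C\log(d+1)\,\mathbb E\varphi(X)$.*

The next lemma is the central step. It converts the nonnegativity of the functions in $\mathcal K$ into a bound on a nuclear norm.

**Lemma 12.** *Let $f$ be a random element of $\mathcal K$ with a positive log-concave density, and let $\Sigma=\operatorname{Cov}(Af)$. Then $\operatorname{tr}\Sigma^{1/2}\le CL^2$.*

*Proof.* The mean $f_0$ of $f$ lies in the relative interior of $\mathcal K$. Let $\varphi$ be the gauge of $\mathcal K-f_0$ on its linear span, so that $\varphi(f-f_0)\le1$. Let $G$ be a centered Gaussian element of that span with the covariance of $f$. Lemma 11 gives $\mathbb E\varphi(G)\le CL$.

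Write $AG=\Sigma^{1/2}\xi$, where $\xi\sim\mathcal N(0,I_p)$ is jointly Gaussian with $G$. Define a linear map $\Gamma:\mathbb R^p\to V$ by $\Gamma\xi=\mathbb E[G\mid\xi]$. Then $A\Gamma=\Sigma^{1/2}$. By Jensen's inequality, the seminorm
$$q(u)=\max\{\varphi(\Gamma u),\varphi(-\Gamma u)\}$$
satisfies $\mathbb Eq(\xi)\le CL$. Gaussian concentration for seminorms then gives $\|q(x)\|_{L_r}\le CL\sqrt r$.

For every $t>q(u)$, both functions $f_0\pm\Gamma u/t$ belong to $\mathcal K$ and are therefore nonnegative. Hence
$$|(\Gamma u)(z)|\le q(u)f_0(z)\qquad\text{for all }u\text{ and all }z.$$
We apply this at $z=(x,y)$ with $u=x$. By linearity of $\Gamma$ and by (3),
$$\operatorname{tr}(A\Gamma)=\sum_i\mathbb E_\circ\big[1_\Omega\,y\,x_i\,(\Gamma e_i)(z)\big]=\mathbb E_\circ\big[1_\Omega\,y\,(\Gamma x)(z)\big]\le\mathbb E_\circ\big[\tilde f_0\,|y|\,q(x)\big]\le CLr.\qquad∎$$

Let $K=A\mathcal K-A\mathcal K$. This is a symmetric convex subset of $\mathbb R^p$.

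**Lemma 13.** *Every subspace $E$ of dimension $m\ge1$ satisfies $\operatorname{vrad}(\Pi_EK)\le CL^2\sqrt N/m$.*

*Proof.* We follow the change of variables in [14]. Let $f$ be uniform on $\mathcal K$, with mean $\bar f$. Put $T=\Pi_EA$ and $K_0=T(\mathcal K-\bar f)$. We may assume that $K_0$ has interior in $E$, since otherwise the volume is zero. For $\xi\in E$ define
$$\Lambda(\xi)=\log\mathbb E\exp\langle\xi,T(f-\bar f)\rangle .$$
The Hessian of $\Lambda$ is the covariance of $Tf$ under an exponential tilt of the uniform law. Such a tilt is log-concave. By Lemma 12 and the arithmetic-geometric mean inequality,
$$\det\nabla^2\Lambda(\xi)\le(CL^2/m)^{2m}\qquad\text{for all }\xi.\tag{4}$$

Let $f^*$ maximize $\langle\xi,Tf\rangle$ over $\mathcal K$. The subset $(f^*+\mathcal K)/2$ has probability at least $2^{-N}$ and barycenter $(f^*+\bar f)/2$. Jensen's inequality on this subset gives
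$$\Lambda(\xi)\ge\tfrac12h_{K_0}(\xi)-N.$$

Let $a_0$ be the Santaló point of $K_0$, and let $K_1=K_0-a_0$. For $a\in\frac12a_0+\frac14K_1$ we obtain
$$\Lambda(\xi)-\langle\xi,a\rangle\ge\tfrac14h_{K_1}(\xi)-N.$$
The left side vanishes at $\xi=0$. It therefore attains its minimum at a point with $h_{K_1}(\xi)\le4N$, and at that point $\nabla\Lambda(\xi)=a$. Thus the image of $4NK_1^\circ$ under $\nabla\Lambda$ contains a translate of $K_1/4$, where $K_1^\circ$ is the polar body.

Compare volumes using (4) and the Blaschke–Santaló inequality $\operatorname{vrad}(K_1^\circ)\le1/\operatorname{vrad}(K_1)$. This yields
$$\frac{\operatorname{vrad}(K_1)}4\le\Big(\frac{CL^2}m\Big)^2\frac{4N}{\operatorname{vrad}(K_1)}.$$
Finally, $\Pi_EK=K_1-K_1$, whose volume radius is at most $4\operatorname{vrad}(K_1)$ by the Rogers–Shephard inequality. ∎

**Lemma 14.** *There is an orthogonal decomposition $\mathbb R^p=F\oplus E_1\oplus\dots\oplus E_s$ with $\dim F\le k/2$, $s\le CL$ and $d_j:=\dim E_j\ge k/4$, such that*
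$$w(\Pi_{E_j}K)\le CL^3\sqrt{N/d_j}\qquad\text{for all }j.$$

*Proof.* This is the argument of [23]. Add a small ball to $K$ so that it has interior. By continuity of volume and compactness of the Grassmannians, Lemma 13 remains true with a larger constant.

Let $U$ be a subspace of dimension $d>k/2$, initially $\mathbb R^p$. The $\ell$-position theorem of Figiel, Tomczak-Jaegermann and Pisier [25, Chapters 2–3] gives a positive definite operator $T$ on $U$ such that $M=T\Pi_UK$ satisfies
$$w(M)\cdot\mathbb E\|g\|_M\le Cd\log d.$$
Here $g$ is standard Gaussian in $U$, and $\|\cdot\|_M$ is the norm with unit ball $M$.

Split $U=E\oplus U'$, where $E$ is spanned by the top $\lceil d/2\rceil$ eigenvectors of $T$. Scale $T$ so that its eigenvalues are at least one on $E$ and at most one on $U'$. Contractions do not increase Gaussian width, so $w(\Pi_EK)\le w(M)$. They do not increase volume either, so
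$$\operatorname{vrad}(\Pi_{U'}K)\ge\operatorname{vrad}(\Pi_{U'}M)\ge\operatorname{vrad}(M\cap U')\ge\frac{c\sqrt d}{\mathbb E\|g\|_M}.$$
The last step uses polar coordinates and Jensen's inequality. Combining these bounds with Lemma 13 gives
$$w(\Pi_EK)\le CL\sqrt d\,\operatorname{vrad}(\Pi_{U'}K)\le CL^3\sqrt{N/d}.$$
Take $E$ as the next $E_j$, and repeat on $U'$ until its dimension is at most $k/2$. ∎

**Step 4: The bound $\sqrt{N/(kp)}$.** We have $\sum_i\sum_j\|\Pi_{E_j}e_i\|_2^2/d_j=s$. So at least half of the coordinates $i$ satisfy $\|\Pi_{E_j}e_i\|_2^2\le CLd_j/p$ for every $j$. Choose two disjoint frames among these coordinates, and fix one of them.

The matrix $\sum_{i\in S}(\Pi_{E_j}e_i)(\Pi_{E_j}e_i)^\top$ is a sum of $k$ independent positive semidefinite terms. Each has norm at most $CLd_j/p$, and the mean of the sum has norm at most $1/b\le Cd_j/p$. The matrix Chernoff bound [29, Chapter 5] gives
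$$\mathbb E\|\Pi_{\mathbb R^S}\Pi_{E_j}\|_{\rm op}^2\le CL^2d_j/p.$$

Take $W=\mathbb R^S\cap F^\perp$, which has dimension at least $k/2$. For $v\in W$ we have $h_K(v)\le\sum_jh_{\Pi_{E_j}K}(v)$. Writing $\beta$ as a normalized Gaussian vector in $W$, we get
$$\mathbb E\,h_K(\beta)\le\frac C{\sqrt k}\sum_j\mathbb E\,w(\Pi_W\Pi_{E_j}K)\le\frac C{\sqrt k}\sum_j\mathbb E\|\Pi_{\mathbb R^S}\Pi_{E_j}\|_{\rm op}\;w(\Pi_{E_j}K)\le CL^5\sqrt{\frac N{kp}}.$$

The functions $yx_i$ are orthonormal and centered, so Bessel's inequality gives $\|A1\|_2\le P_\circ(\Omega^c)^{1/2}\le1/p$. Since $Af-A1\in K$, we conclude that
$$\mathbb E\sup_{f\in\mathcal K}|\langle Af,\beta\rangle|\le CL^5\sqrt{N/(kp)}.\tag{5}$$

**Step 5: The bound $k^{-1/2}+N^{1/4}/\sqrt p$.** Now take $W=\mathbb R^S$, and set
$$\lambda=cL^{-3/2}\min\{\sqrt k,\ \sqrt p/N^{1/4}\}.$$
With probability at least $0.9$ we have $\|\beta\|_\infty\le C\sqrt{L/k}$. On this event $|\lambda\beta_iyx_i|\le1$ throughout $\Omega$, so for both signs and every $f\in\mathcal K$,
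$$\mathbb E_\circ\Big[\tilde f\prod_i(1\pm\lambda\beta_iyx_i)\Big]\ge0.$$

For a set $I$ of coordinates write $x^I=\prod_{i\in I}x_i$. Let $a_t(f)=(\mathbb E_\circ[\tilde fy^tx^I])_{|I|=t}$ and $\beta^{(t)}=(\beta^I)_{|I|=t}$. Expanding the product gives
$$\sup_{f\in\mathcal K}|\langle Af,\beta\rangle|\le\frac{1+Z}\lambda,\qquad Z=\sum_{t\ge2}\lambda^t\sup_{f\in\mathcal K}|\langle a_t(f),\beta^{(t)}\rangle|.$$

Gaussian hypercontractivity states that $\|q\|_{L_r}\le r^{t/2}\|q\|_{L_2}$ for polynomials of degree $t$. Together with (3) and the bound $|y|\le4\sqrt L$ on $\Omega$, it gives $\|a_t(f)\|_2\le e(9L)^t$.

The vectors $a_t(f)$ lie in a fixed subspace of dimension at most $N+1$. By sign symmetry the entries of $\beta^{(t)}$ are orthogonal random variables, and each has second moment at most $(kb)^{-t}$. The projection of $\beta^{(t)}$ onto that subspace thus has expected squared norm at most $(N+1)(16/p)^t$. Hence
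$$\mathbb EZ\le e\sqrt{N+1}\sum_{t\ge2}\big(36L\lambda/\sqrt p\big)^t\le C.$$
So, with probability at least $0.8$,
$$\sup_{f\in\mathcal K}|\langle Af,\beta\rangle|\le CL^{3/2}\big(k^{-1/2}+N^{1/4}/\sqrt p\big).\tag{6}$$

**Step 6: Conclusion.** Choose $W$ according to the better of (5) and (6). By Lemma 10 and Markov's inequality, with positive probability
$$\sup_{f\in\mathcal K}|\mathbb E_\beta\tilde f-\mathbb E_\circ\tilde f|\le CL^5\varepsilon_\star .$$
This is at most $\varepsilon/4$ if the constant in the theorem is large enough. Lemma 9 then supplies $Q$. The second frame supplies $\beta'$ and $Q'$. ∎

### B. Proof of Corollary 6

Let $\hat\theta$ minimize (1) under $P_\circ$. Every subgradient of a finite convex expectation is the expectation of a measurable selection of subgradients [28]. So there is an integrable $\psi(z)\in\partial\ell(\hat\theta;z)$ with $-\mathbb E_\circ\psi\in\partial R(\hat\theta)$. For all $\theta$ and $z$,
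$$\ell(\theta;z)+R(\theta)-\ell(\hat\theta;z)-R(\hat\theta)\ge\langle\psi(z)-\mathbb E_\circ\psi,\ \theta-\hat\theta\rangle.\tag{7}$$
Apply Theorem 5 to $\psi$ and integrate (7). It follows that $\hat\theta$ is a minimizer under both $Q$ and $Q'$.

For part 2, take $\psi=\Psi(\hat\theta;\cdot)$, where $\hat\theta$ is a root under $P_\circ$. For part 3, let $\psi$ list the functions queried when the algorithm runs on $P_\circ$. By induction, its runs on $Q$ and $Q'$ ask the same queries and receive the same answers. ∎

### C. Proof of Theorem 7

Write $u=\hat\beta-\beta^*$, so that $\|u\|_1\le2\sqrt k$.

**Part (1).** The output is the projection of $\mu=\mathbb E_Q[s(y)\bar x]$ onto $\mathcal C$. Corruption and clipping together give $\|\mu-\beta^*\|_\infty\le C\varepsilon\sqrt{\log p}+1/(16p)$. Therefore
$$\|u\|_2^2\le\langle u,\mu-\beta^*\rangle\le2\sqrt k\,\|\mu-\beta^*\|_\infty\le1/4.$$

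**Part (2).** Let $G_1,\dots,G_J$ be independent standard Gaussian $m\times p$ matrices. By the usual operator norm bound and Gordon's inequality [31], the following hold together with positive probability:

- $\|G_j\|_{\rm op}\le C\sqrt p$ for all $j$;
- $\sum_j\|G_jv\|_2^2\ge Jm/4$ for all unit vectors $v$ with $\|v\|_1\le4\sqrt k$.

Let the rows of $\Phi_j$ be an orthonormal basis of the row space of $G_j$. All such $v$ then satisfy
$$\sum_j\|\Phi_jv\|_2^2\ge cJm/p.\tag{8}$$

Restrict $Q$ to $\{\|x\|_2^2\le p/\varepsilon\}$, and let $Q_0=Q\wedge P_{\beta^*}$ be the common part of the two measures. It has mass at least $1-2\varepsilon$.

The objective is coercive, so minimizers exist. Fix one, and let $a_j(z)$ be the argument of the $j$th hinge. The optimality conditions provide weights $w_j(z)\in[0,1]$ with $w_ja_j=(a_j)_+$ and the following two properties.

- The matrix $\Sigma_j=\mathbb E_Q[w_jx^{(j)}x^{(j)\top}]$ satisfies $\Sigma_j\preceq I$ and $\langle M_j,\Sigma_j\rangle=\operatorname{tr}M_j$.
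- With $\mu_j=\mathbb E_Q[w_js(y)x^{(j)}]$, the vector $\hat\beta$ minimizes $\sum_j\|\Phi_j\beta-\mu_j\|_2^2$ over $\mathcal C$.

The first property and $\mathbb E_Q(a_j)_+\ge\int a_j\,dQ_0$ give
$$\mathbb E_Qw_j-\operatorname{tr}M_j+2\varepsilon\ \ge\ \mathbb E_Q[w_ja_j]\ \ge\ 1-4\varepsilon-\operatorname{tr}M_j.$$
So $\mathbb E_Qw_j\ge1-6\varepsilon$. The nonnegative measures $\nu_-=P_{\beta^*}-w_jQ_0$ and $\nu_+=w_j(Q-Q_0)$ therefore have masses at most $8\varepsilon$ and $2\varepsilon$.

For a unit vector $v\in\mathbb R^m$,
$$\int\langle v,x^{(j)}\rangle^2d\nu_+\le\int\langle v,x^{(j)}\rangle^2d\nu_-\le C\varepsilon\log(1/\varepsilon).$$
The first inequality is $\Sigma_j\preceq I$. The second follows from Gaussian tails, since $\nu_-\le P_{\beta^*}$.

We have $\mu_j-\Phi_j\beta^*=\int s(y)x^{(j)}\,d(\nu_+-\nu_-)$. By Cauchy–Schwarz, its norm is at most $\alpha=C\varepsilon\sqrt{\log(1/\varepsilon)}$. The second property now gives $\sum_j\|\Phi_ju\|_2^2\le4J\alpha^2$.

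If $\|u\|_2>1/2$, then (8) applies to $u/\|u\|_2$ and forces $\alpha^2\ge cm/p$. This fails for the stated $\varepsilon$ when its constant is small enough. The number of variables is at most $p+Jm^2$. ∎

### D. Proof of Theorem 4

The vectors in Corollary 6 are at distance $\sqrt2$, so no output is within $1/2$ of both. This gives the upper bound on $\varepsilon_{\rm cvx}$.

For the lower bound, let $m=\lfloor c\min\{\sqrt N,\ N/(k\log p)\}\rfloor$. If $N<2p$ or $m=0$, then $\varepsilon_\star\le C\sqrt{\log p/k}$ and program (2) suffices. Otherwise Algorithm 1 uses at most $N$ variables, and the better of the two programs in Theorem 7 tolerates $c\,\varepsilon_\star/\log p$. ∎

### E. Proof of Theorem 8

Let $\mathcal A$ index the authentic rows. Put $\hat\Sigma=\frac1n\sum_{\mathcal A}x_ix_i^\top$ and $\omega(u)=\|u\|_2+\|u\|_1/\sqrt k$. By Bernstein's inequality and [26, Lemma 2.1], with probability at least $1-p^{-2}$,
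$$\max_{a,b}|(\hat\Sigma-I)_{ab}|\le\frac1k,\qquad\frac1n\sum_{\mathcal A}|e_i|\le1,\qquad\frac1n\sum_{\mathcal A}|\langle x_i,u\rangle|\ge0.79\|u\|_2-\frac{\omega(u)}{20}\ \text{ for all }u.$$

Fix a minimizer, and let $a_i$ be the argument of the $i$th hinge. The optimality conditions give weights $w_i\in[0,1]$ with $w_ia_i=(a_i)_+$ and the following two properties.

- The matrix $\Sigma_w=\frac1n\sum_iw_ix_ix_i^\top$ satisfies $\Sigma_w\preceq I+U$ for some $U$ with entries bounded by $1/k$. Moreover, $\langle M,\Sigma_w\rangle=\operatorname{tr}M+\|M\|_1/k\ge\langle M,\hat\Sigma\rangle$.
- The vector $\hat\beta$ minimizes $\frac1n\sum_iw_i|y_i-\langle x_i,\beta\rangle|+\|\beta\|_1/(10\sqrt k)$.

Comparison with $\beta=0$ bounds the weighted residual in the second property by $2Y$. The inequality $\sum_iw_ia_i\ge\sum_{\mathcal A}a_i$ then yields $\frac1n\sum_iw_i\ge1-2\varepsilon_0$. Hence $\frac1n\sum_{\mathcal A}(1-w_i)\le3\varepsilon_0$.

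Let $u=\hat\beta-\beta^*$. Both $\langle u,\hat\Sigma u\rangle$ and $\langle u,\Sigma_wu\rangle$ are at most $\omega(u)^2$. By Cauchy–Schwarz,
$$\frac1n\sum_{\mathcal A}(1-w_i)|\langle x_i,u\rangle|+\frac1n\sum_{\mathcal A^c}w_i|\langle x_i,u\rangle|\le3\sqrt{\varepsilon_0}\,\omega(u)=\frac{\omega(u)}{20}.$$
Now compare $\hat\beta$ with $\beta^*$ in the second property, using $\|\hat\beta\|_1-\|\beta^*\|_1\ge\|u\|_1-2\sqrt k\|u\|_2$. We obtain
$$0\ge0.79\|u\|_2-\frac{\omega(u)}{10}-2\sigma+\frac{\|u\|_1}{10\sqrt k}-\frac{\|u\|_2}5=0.49\|u\|_2-2\sigma.\qquad∎$$

## VIII. Conclusion

Under Gaussian design, the robustness available from convex loss minimization is determined, up to logarithms, by the number of variables. With $p$ variables it is that of RoMP, and a constant fraction of outliers requires a variable about the size of a covariance matrix.

The converse uses an adversary who knows the loss and may remove rows. It does not cover randomized procedures whose randomness is hidden from the adversary, or purely additive contamination. These two cases and the exact logarithmic factors are left open.

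## Appendix

### A. Proof of Lemma 10

Let $\mathsf h_t$ and $\mathsf H_t$ be the normalized Hermite polynomials and tensors. Tensor norms below are Euclidean. Mehler's formula, which converges in $L_2(P_\circ)$, reads
$$\frac{dP_\beta}{dP_\circ}=\sum_{t\ge0}\rho^t\,\mathsf h_t(y)\,\langle\beta^{\otimes t},\mathsf H_t(x)\rangle .$$
The expression in the lemma is therefore $\sum_{t\ge2}\rho^t\langle F_t,\beta^{\otimes t}\rangle$, where $F_t=\mathbb E_\circ[\tilde f\,\mathsf h_t(y)\mathsf H_t(x)]$.

For a symmetric unit tensor $T$, the polynomial $\mathsf h_t(y)\langle T,\mathsf H_t(x)\rangle$ has degree $2t$ and unit $L_2$ norm. By (3), hypercontractivity and $\|\tilde f\|_{L_2}\le e^{r/2}$,
$$\|F_t\|\le B_t:=\min\{e\,r^t,\ e^{r/2}\}.$$

Put $\mu_t=\prod_{i=0}^{t-1}\frac{2i+1}{k/2+2i}$. Since $d=\dim W\ge k/2$, every unit vector $v$ satisfies $\mathbb E[\langle v,\beta\rangle^{2t}\mid S]\le\mu_t$.

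Split $F_t$ into its main diagonal, the entries indexed by $(i,\dots,i)$, and the remainder. The diagonal contributes at most $B_t(\sum_i\beta_i^{2t})^{1/2}$. This has expectation at most $B_t\sqrt{k\mu_t}$.

As $f$ varies, the remainder lies in a fixed space of dimension at most $N+1$. Let $(T_a)$ be an orthonormal basis of that space. The remainder contributes at most
$$B_t\Big(\sum_a\langle T_a,\beta^{\otimes t}\rangle^2\Big)^{1/2}.$$
Every nonzero entry of $T_a$ involves at least two distinct coordinates. So the restriction of $T_a$ to $S$, and hence its restriction to $W$, has expected squared norm at most $b^{-2}$.

For a symmetric tensor $T$ on $W$, the moments of the uniform law on the sphere give the following bounds.

- For $t=2$: $\mathbb E\langle T,\beta^{\otimes2}-\Pi_W/d\rangle^2\le2\|T\|^2/d^2$. The subtracted tensor has norm $d^{-1/2}$.
- For $t=3$: $\mathbb E\langle T,\beta^{\otimes3}\rangle^2=\dfrac{6\|T\|^2+9\|\operatorname{tr}T\|^2}{d(d+2)(d+4)}\le\dfrac{15\|T\|^2}{d^2}$.
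- For $t\ge4$: $\mathbb E\langle T,\beta^{\otimes t}\rangle^2\le\|T\|^2\,\|\mathbb E\beta^{\otimes2t}\|\le\|T\|^2\mu_t^{1/2}$.

Adding the contributions, and using $\mu_t\le1$, the expectation in the lemma is at most
$$CL^3\Big(\frac1{\sqrt k}+\frac{\sqrt N}{kb}\Big)+\Big(\sqrt k+\frac{\sqrt{N+1}}b\Big)\sum_{t\ge4}B_t\mu_t^{1/4}.$$
Since $kb\ge p/16$, it suffices to show that the last sum is at most $CL^4/k$.

Let $t_0=\lceil r\rceil$. Because $k\ge CL^{10}$, each of the first $t_0$ factors in the product defining $\mu_t$ is at most $(2r)^{-4}$. Also $\mu_4\le C/k^4$. For $4\le t\le t_0$ this gives $\mu_t^{1/4}\le Ck^{-1}(2r)^{4-t}$, so these terms sum to at most $Cr^4/k$.

For $t>t_0$, bound each further factor by $(2i+1)/(2i+17)$. The product telescopes to $\mu_t\le\mu_{t_0}(Ct_0/t)^8$. These terms sum to at most $Ce^{r/2}t_0\,k^{-1}(2r)^{4-t_0}\le C/k$. ∎

### B. Proof of Lemma 11

This result is due to [2]. We derive it from Klartag's theorem [15] that a log-concave law on $\mathbb R^d$ with covariance $\Sigma$ has Poincaré constant at most $C\log(d+1)\|\Sigma\|_{\rm op}$.

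After a linear change of variables, assume that $X$ is isotropic. Stochastic localization [11], [17] gives a martingale of log-concave laws that starts at the law of $X$. Their means $a_t$ and covariances $\Sigma_t$ satisfy
$$da_t=\Sigma_t\,dB_t,\qquad d\Sigma_t=\sum_iH_{e_i}\,dB_{i,t}-\Sigma_t^2\,dt .$$
Here $B$ is a Brownian motion, $H_u=\mathbb E[\langle u,Y\rangle YY^\top]$, and $Y$ is a centered draw from the law at time $t$.

Let $\tau$ be the first time at which $\|\Sigma_t-I\|_{\rm op}=1/2$. Before $\tau$, Cauchy–Schwarz and the Poincaré inequality give, for unit vectors $u$,
$$\|H_u\|_F^2=\mathbb E\big[\langle u,Y\rangle\langle Y,H_uY\rangle\big]\le C\sqrt{\log(d+1)}\,\|H_u\|_F.$$
Since $\langle u,\sum_iH_{e_i}^2u\rangle=\|H_u\|_F^2$, we get $\sum_iH_{e_i}^2\preceq C\log(d+1)\,I$. The drift has norm at most $9/4$. The matrix Freedman inequality then shows that $\mathbb P(\tau<t)\le1/4$ for $t=c/\log^2(d+1)$.

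Let $Z=a_{t\wedge\tau}+B_t-B_{t\wedge\tau}$. Subadditivity of $\varphi$, Jensen's inequality and the strong Markov property give
$$\mathbb E\varphi(Z)\le\mathbb E\varphi(X)+\tfrac14\mathbb E\varphi(B_t).$$

On the other hand, $Z=\int_0^tS_s\,dB_s$ with $S_s\succeq I/2$. The function $v\mapsto\mathbb E\varphi(v+B_{t-s}/2)$ is convex, so Itô's formula applied to it along this integral has nonnegative drift. Therefore $\mathbb E\varphi(Z)\ge\frac12\mathbb E\varphi(B_t)$.

The two bounds give $\sqrt t\,\mathbb E\varphi(G)\le4\,\mathbb E\varphi(X)$. ∎
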